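# Data-Replication-Robust Payments in Collaborative Machine Learning Markets: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the collaborative machine learning markets of Ohrimenko, Tople and Tschiatschek, in which every party both sells data and buys a model. Their main theorem says that, for monotone and supermodular gains, no party profits from entering a replica of itself. We give a short proof by following the payments of the honest parties. Replicas can only raise these payments, so the replicating party is left with no more than it had before. The same argument covers single and multiple validation tasks and any number of replicas.

## 1 Introduction

Parties with complementary data can train better models together than alone, and a market can reward each of them for what its data adds. Data, however, costs nothing to copy. A hospital that is paid for its records could register under a second name, submit the same records, and try to collect two rewards.

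Ohrimenko, Tople and Tschiatschek (2019), henceforth OTT, designed a market to prevent this. Every identity pays for the improvement on its own task, and the revenue is divided by normalized Shapley values. Their proof of robustness estimates the Shapley value of the replicating party. It separates old coalitions from new ones, pairs the old ones using Hall's marriage theorem, and counts the new ones with a binomial identity. A further argument handles the normalization. In all, it takes six lemmas and a claim.

Our key observation is that no such estimate is needed. A replica competes with its original, which makes the Shapley value of the original awkward to track. For every *other* party, the presence of a replica can only increase marginal contributions. It also increases the money paid per unit of Shapley value. Whatever the other parties gain in this way, the replicating party loses.

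The contributions of this paper are:

1. *Short proof*: We derive both robustness theorems of OTT from one monotonicity lemma and a budget identity, with no matching and no counting of coalitions.
2. *Stronger guarantee*: At no extra cost, the proof allows any number of replicas and shows that no honest party is harmed by them.

## 2 Background and Notation

**Parties, Models and Replicas.** Each party $k$ in a finite set $\mathbf M$ has training data $\mathcal X_k$ and a validation task $\mathcal V_k$. Let $\mathcal M^k_S$ be the model trained for this task from the data of a coalition $S$. Its performance is the non-negative gain
$$g_k(S)=\mathcal G(\mathcal V_k,\mathcal M^k_S).$$
For a set function $f$ and $j\notin S$, we write $\partial_j f(S)=f(S\cup\{j\})-f(S)$.

Throughout, one party $i$ creates $m\ge 1$ *replicas*, that is, new identities that submit $\mathcal X_i$ and $\mathcal V_i$. Thus $g_r=g_i$ for each replica $r$. The set $\mathbf M^R$ consists of $\mathbf M$ and the replicas, and a superscript $R$ marks quantities in this larger market. The *honest* parties are $H=\mathbf M\setminus\{i\}$. For $S\subseteq\mathbf M^R$, let $\bar S\subseteq \mathbf M$ be the set obtained by replacing every replica in $S$ with $i$.

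**Properties of $\mathcal G$.** For every task $k$ we assume:

- (i) *invariance under replication*: $g_k(S)=g_k(\bar S)$ for $S\subseteq\mathbf M^R$;
- (ii) *monotonicity*: $g_k(S)\le g_k(T)$ for $S\subseteq T\subseteq\mathbf M$;
- (iii) *supermodularity*: $\partial_j g_k(S)\le\partial_j g_k(T)$ for $j\in\mathbf M$ and $S\subseteq T\subseteq\mathbf M\setminus\{j\}$.

These are the assumptions of OTT in the form their proofs use (see Appendix B). Property (iii) concerns the original parties only. We do not need their bound $\mathcal G\le 1$.

**Shapley Values.** Let $w$ be a characteristic function on a set $N$ of parties. Order $N$ uniformly at random and let $P_j$ be the set of parties preceding $j$. The Shapley value (Shapley 1953) is
$$\phi_j=\mathbb E\big[\partial_j w(P_j)\big].$$
This is the usual weighted sum, since $P_j$ equals a given $S\subseteq N\setminus\{j\}$ with probability $|S|!\,(|N|-|S|-1)!/|N|!$. Marginal contributions telescope along every order, so
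$$\sum_{j\in N}\phi_j=w(N)-w(\emptyset).\tag{1}$$
As in OTT, the normalized value is $\psi(j)=\phi_j/w(N)$.

## 3 Market Instantiations

We recall the two markets of OTT in a common notation.

**Characteristic Function.** Let $\mathbf D\subseteq\mathbf M$ contain one representative of each distinct validation task. The *multiple-task market* uses
$$w(S)=\sum_{k\in\mathbf D}g_k(S)+\sum_{k\in S}\big[g_k(S)-g_k(\{k\})\big].\tag{2}$$
The *single-task market* is the case where all $g_k$ coincide and $|\mathbf D|=1$. Replicas bring no new task. Hence (2), with the same $\mathbf D$, also defines the market on $\mathbf M^R$, and coalitions without replicas keep their values.

**Payment Division.** Once the unused part of its participation fee is refunded, party $j$ has paid for its own improvement,
$$a_j=g_j(\mathbf M)-g_j(\{j\})\ge 0 .$$
The revenue is $\mathbf a=\sum_{j\in\mathbf M}a_j$, of which party $j$ receives $b_j=\mathbf a\,\psi(j)$. By (i), replication leaves every $a_j$ unchanged and each replica pays $a_i$. Therefore $\mathbf a^R=\mathbf a+ma_i$. If $\mathbf a=0$, all net payments vanish in both markets, so we assume $\mathbf a>0$.

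**Robustness to Replication.** The $m+1$ identities of party $i$ are symmetric. Its total net payoffs without and with replicas are therefore
$$t=\mathbf a\,\psi(i)-a_i,\qquad t^R=(m+1)\big(\mathbf a^R\psi^R(i)-a_i\big).$$

**Condition 1.** *A market is robust to $m$ replicas if $t^R\le t$ for every party $i$, or equivalently*
$$\psi^R(i)\le\frac{\psi(i)\,\mathbf a+m a_i}{(m+1)(\mathbf a+m a_i)}.$$

For $m=1$ this is exactly Condition 1 of OTT.

To verify it, we first show that replicas never lower the unnormalized Shapley value of an honest party (Lemma 1). We then express $t$ and $t^R$ through these values and compare the two expressions. Both steps are given in full in Appendix A.

**Theorem 1.** *Under (i)–(iii), the single-task and multiple-task markets satisfy Condition 1 for every $m\ge1$. Moreover, $b_j^R\ge b_j$ for every honest party $j$.*

The case $m=1$ of the first assertion gives Theorems 1 and 2 of OTT.

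## 4 Related Work

We discuss work on *replication in data markets* and on *population monotonicity*.

**Replication in data markets.** Agarwal, Dahleh and Sarkar (2019) observed that Shapley payments can reward replication, and proposed discounting similar data. The market studied here, and its robustness to one replica, are due to OTT. The closest later analysis is by Han et al. (2020), who show that in submodular games replication never lowers a player's total Shapley value. Like OTT, they follow the replicating player. They use Hall's theorem for one replica, and average marginal contributions by coalition size for several. In contrast, we never evaluate a marginal contribution of that player.

Falconer, Kazempour and Pinson (2023) obtain robustness in regression markets by changing how coalitions are valued. They also consider spiteful agents, who accept a loss in order to hurt others. The second assertion of Theorem 1 shows that replication cannot serve this purpose in the markets of OTT. Burnat and Davidson (2026) study wider classes of false-name attacks and compute payments over clusters of data.

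**Population monotonicity.** Sprumont (1990) showed that, in a supermodular game, adding players never lowers an existing player's Shapley value. Lemma 1 adapts the standard argument for this fact, which deletes the newcomers from a random order. His theorem does not apply directly, because the replicated game need not be supermodular. For example, take a single task with gain $1$ if the data of both parties $1$ and $2$ is present and $0$ otherwise. For a replica $1'$ we get $\partial_1w(\{2\})=3$ but $\partial_1w(\{1',2\})=1$. What survives replication is that *honest* parties have increasing marginal contributions, and this is enough.

Connections between monotonicity in the set of participants and false-name-proofness are also known in auctions (Todo, Iwasaki and Yokoo 2010) and in public choice (Bu 2013).

## 5 Future Work

Two extensions lie outside both the analysis of OTT and ours. *Approximate assumptions:* Trained models need not satisfy (i)–(iii) exactly, and it would be useful to bound the profit from replication by measured violations. *Inexact replicas:* A false identity could submit a new validation task. This changes $\mathbf D$, so the payment per unit of Shapley value need no longer increase.

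## A Proof Details

**Lemma 1.** *Every honest party $j$ has $0\le\phi_j\le\phi_j^R$.*

*Proof.* For $S\subseteq\mathbf M^R\setminus\{j\}$, definition (2) gives
$$\partial_jw(S)=\sum_{k\in\mathbf D}\partial_jg_k(\bar S)+\sum_{k\in S}\partial_jg_k(\bar S)+\big[g_j(\bar S\cup\{j\})-g_j(\{j\})\big].$$
Here we used (i), noting that $j\notin\bar S$ and $\overline{S\cup\{j\}}=\bar S\cup\{j\}$ because $j$ is honest. By (ii) and (iii), every summand is non-negative and non-decreasing in $S$. Enlarging $S$ removes no summand. Hence $\partial_jw$ is non-negative and non-decreasing.

Order $\mathbf M^R$ uniformly at random and let $P$ be the set of identities preceding $j$. Deleting the replicas leaves a uniformly random order of $\mathbf M$, so
$$0\le\phi_j=\mathbb E\big[\partial_jw(P\cap\mathbf M)\big]\le\mathbb E\big[\partial_jw(P)\big]=\phi_j^R.\qquad\square$$

**Theorem 1 (restated).** *Under (i)–(iii), the single-task and multiple-task markets satisfy Condition 1 for every $m\ge1$. Moreover, $b_j^R\ge b_j$ for every honest party $j$.*

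*Proof.* Let $C=\sum_{k\in\mathbf D}g_k(\mathbf M)\ge0$. By (2) and (i), $w(\mathbf M)=C+\mathbf a$ and $w(\mathbf M^R)=C+\mathbf a^R$. Since $\mathbf a\le\mathbf a^R$, the payments per unit of Shapley value in the two markets satisfy
$$\rho:=\frac{\mathbf a}{C+\mathbf a}\ \le\ \frac{\mathbf a^R}{C+\mathbf a^R}=:\rho^R .$$
With Lemma 1, this gives $b_j=\rho\phi_j\le\rho^R\phi_j^R=b_j^R$ for all $j\in H$.

By (1), the net payoffs of all identities sum to $-\rho\,w(\emptyset)$ in the original market and to $-\rho^Rw(\emptyset)$ in the replicated one. Since $w(\emptyset)\ge0$,
$$t^R=\sum_{j\in H}(a_j-b_j^R)-\rho^Rw(\emptyset)\ \le\ \sum_{j\in H}(a_j-b_j)-\rho\,w(\emptyset)=t.\qquad\square$$

## B Details on the Assumptions

This appendix matches our setting to that of OTT. The proof above does not depend on it.

**Normalization.** OTT divide Shapley values by the value of the grand coalition and treat the results as summing to one, which presumes $w(\emptyset)=0$. Our proof allows $w(\emptyset)\ge0$. It also covers division by $w(N)-w(\emptyset)$. Indeed, replacing each $g_k$ with $g_k-g_k(\emptyset)$ turns $w$ into $w-w(\emptyset)$ and preserves the assumptions and all $a_j$ and $\phi_j$.

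**Training Data Selection.** OTT train the model for task $k$ on a selected set $\mathcal D_k$ of parties. Their proofs take replication to leave the gains unchanged, so the selection is fixed and a replica is treated like its original. Our setting includes this case, since composing a gain with $S\mapsto \bar S\cap\mathcal D_k$ preserves (ii) and (iii) and satisfies (i).

**Supermodularity.** OTT state supermodularity for the addition of a data point, and apply it to the addition of a party in their Lemmas 3 and 5. The latter form is our (iii). For disjoint datasets it follows from the former by adding the points of $\mathcal X_j$ one at a time and summing the inequalities.

For overlapping datasets, the pointwise form alone does not imply robustness, so the theorem of OTT must be read with the party-level form that they use. To see this, take a single task with gain $1$ if the training set contains a point $x$ and $0$ otherwise. This gain is bounded, monotone, pointwise supermodular and unaffected by duplicates. Let parties $1$ and $2$ both hold $x$, and let party $3$ hold a different point. Then $a_1=0$, $\mathbf a=1$ and $w(\mathbf M)=2$.

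Party $3$ contributes $0$ if it comes first and $1$ otherwise. Thus $\phi_3=2/3$, and $\phi_3^R=3/4$ after party $1$ creates one replica. Symmetry and (1) give $\psi(1)=1/3$ and $\psi^R(1)=5/24$, which exceeds the bound $1/6$ in Condition 1.
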